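\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Asm}[Thm]{Assumption}
\newtheorem{Rmk}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\def\cB{{\mathcal B}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\fd{\mathfrak{d}}
\def\fR{\mathfrak{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bandit Learning of Markov Perfect Equilibria without Contraction}
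\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
H\"ofer and Soner showed that agents who see only the public state and their own
rewards can learn the Markov perfect equilibrium of a strongly monotone discounted
game, provided that the equilibrium Bellman map is a contraction. Their contraction
condition forces a large discount rate. We remove it. With a new decentralized
procedure, the policies, the values and the actions played converge almost surely to
a single stationary equilibrium, even if the game has a continuum of them. The
mean-squared error is $O(n^{-1/2})$ under an error bound that holds in all contractive
games and for almost every shift of the rewards. If every agent can influence the
state, monotonicity can be replaced by concavity in the agent's own action. Under
concavity alone, we show that no decentralized rule converges in all games.
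\end{abstract}

\section{Introduction}

We study learning in discounted general-sum Markov games with finitely many states
and continuous actions. The game is played along a single trajectory, and an agent
sees nothing but the state, its own action and its own realized reward. Our aim is a
rule under which play converges to a stationary Markov perfect equilibrium (MPE),
also when the agents are patient and the equilibrium is not unique.

The closest work is that of H\"ofer and Soner \cite{HS}, whose model we use. They
prove almost-sure convergence of a coupled policy and value iteration, with
mean-squared error $O(n^{-1/2})$. Besides strong monotonicity of the running rewards,
they impose two inequalities. The first, $\mu_h>0$, keeps the one-step games strongly
monotone. It holds when the time step is small, and always when the transition kernel
is affine in the actions. The second, $\kappa_h<1$, makes the equilibrium Bellman map
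a contraction. It requires the discount rate per unit of time to exceed a threshold
that does not decrease with the time step (Remark~\ref{rmk:kappa}). We obtain
almost-sure convergence without the second inequality, and the same rate under a
strictly weaker condition that holds generically. The class of games becomes much
larger: it contains games with a Cantor set of equilibria, and games whose only
equilibrium is unstable for every damped value iteration (Section~\ref{sec:example}).
Accordingly, our algorithm is different from that of \cite{HS}.

For static monotone games, bandit learning with one-point gradient estimates
\cite{Spall} was analyzed by Bravo, Leslie, and Mertikopoulos \cite{BLM}. The order
$n^{-1/2}$ in the strongly monotone case is due to Drusvyatskiy, Fazel, and Ratliff
\cite{DFR}; see also \cite{Ba}. With noisy rewards, this is the minimax order already
for one agent and one state \cite{Shamir}. We use such gradient play as an inner loop.

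The outer loop tests a candidate and searches at random if it fails. This idea comes
from the regret testing of Foster and Young \cite{FY}. Germano and Lugosi \cite{GL}
annealed and localized that search and obtained almost-sure convergence in generic
finite static games. For finite Markov games, Arslan and Y\"uksel \cite{AY} introduced
phases with frozen policies and treated weakly acyclic games. Yongacoglu, Arslan, and
Y\"uksel \cite{YAY} reach approximate equilibria of symmetric games with high
probability. For unrestricted general-sum games, Yorulmaz, Ayd{\i}n, and Ba\c{s}ar
\cite{YAB} learn coarse correlated equilibria, and Kiremitci, Donmez, and Sayin
\cite{KDS} select approximate pure equilibria by letting each agent broadcast a
content/discontent bit. Our agents have no such channel, our limit is an exact
equilibrium, and convergence needs no genericity.

The observation behind our method is that an agent's continuation value affects its
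optimal action only through its influence on the transitions. An agent whose guess of
that value is wrong in a way that matters can therefore move the transition
frequencies, which everybody observes. This produces a public score whose zeros
correspond to equilibria. Agents without influence cannot affect the score, but they
do not need to, since monotone gradient play already takes care of them. Using the
environment as a signal is an old idea in decentralized control \cite{Wit} and is
standard in multi-player bandits \cite{BP}. In our main theorem the signal may be
arbitrarily weak or absent, and the perturbations that create it must vanish.

\subsection{Markov game and the Nash system}

Agent $i\in[N]$ chooses actions in a compact convex set $\cU^i\subset\R^{d_i}$ that
contains the ball of radius $\ell_i>0$ about the origin. Let
$\cU:=\prod_i\cU^i\subset\R^d$. The state space $\cX$ is finite and $h>0$ is the time
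step. In period $n\ge0$ the agents see $X_n$ and play $A_n\in\cU$. Conditionally on
everything up to this point, including all private random draws, $X_{n+1}$ has law
$P(\cdot\mid X_n,A_n)$ and the reward $\fR^i_{n+1}$ has mean $hr^i(X_n,A_n)$. For a
stationary policy $\alpha:\cX\to\cU$ and discount factors $\beta^i\in(0,1)$, set
$$
J^i(\alpha)(x):=\E_x^\alpha\Big[\sum_{n\ge0}(\beta^i)^n\,hr^i(X_n,\alpha(X_n))\Big].
$$
The pair $(\alpha,J(\alpha))$ is a stationary MPE if no agent can increase this payoff,
from any state, by a unilateral deviation. Rewards are bounded by $hC_r$, so
$J(\alpha)$ belongs to
$$
\cB:=\prod_{i}\cB^i,\qquad \cB^i:=[-M^i,M^i]^{\cX},\qquad M^i:=\frac{hC_r}{1-\beta^i}.
$$
For $W:\cX\to\R^N$, the one-step payoffs and their pseudo-gradient are
$$
Q^i[W](x,a):=hr^i(x,a)+\beta^i\sum_yP(y\mid x,a)W^i(y),\qquad
\Phi[W]:=\big(\nabla_{a^i}Q^i[W]\big)_{i=1}^N .
$$
Every stationary MPE $(\alpha,V)$ solves the \emph{Nash system}
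\begin{equation}\label{eq:nash}
V=J(\alpha),\qquad \ip{a-\alpha(x)}{\Phi[V](x,\alpha(x))}\le0
\quad\text{for all }a\in\cU,\ x\in\cX .
\end{equation}
Conversely, a solution is an MPE if each $Q^i[V](x,\cdot,\alpha^{-i}(x))$ is concave,
because $V^i$ then solves the Bellman equation of agent $i$ against $\alpha^{-i}$.

\subsection{Algorithm}\label{ss:algo}

The trajectory is cut into \emph{sweeps}. A sweep ends as soon as the agents have
acted at least once in every state. Only the first visit to each state in a sweep is
used for the updates and averages below. Every perturbation $\Delta^i$ is an
independent private draw, uniform on the ball of radius $\ell_i$. There is one tuning
constant $\omega>0$.

The basic unit is a \emph{trial}. Its inputs are a candidate $W\in\cB$ for the
continuation values, a starting policy $b$, a number $\delta\in(0,1)$ and an integer
$m\ge1$. Agent $i$ holds only the components $W^i$ and $b^i$. Put
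$$
\tau:=\lceil\delta^{-4}m^{-3}\rceil,\qquad \eta:=\omega m/\tau .
$$
A trial consists of $m+2$ blocks of $\tau$ sweeps each.

\paragraph{Step 1. Solve the one-step games.}
Start from $\alpha=b$. In each period of the first block, agent $i$ draws a new
$\Delta^i$ and plays $A^i_n=(1-\delta)\alpha^i(X_n)+\delta\Delta^i$. Its update is
\begin{equation}\label{eq:update}
\alpha^i(X_n)\leftarrow\Proj_{\cU^i}\big(\alpha^i(X_n)+\eta\widehat D^i\big),\qquad
\widehat D^i:=\frac{d_i+2}{\ell_i^2\,\delta}
\big(\fR^i_{n+1}+\beta^iW^i(X_{n+1})\big)\Delta^i .
\end{equation}
This is the policy update of \cite{HS} with frozen values. After this block, $\alpha$
stays fixed.

\paragraph{Step 2. Evaluate.}
In the second block, agent $i$ plays $(1-\delta)\alpha^i(X_n)$. Let $\widehat P_0$ be
the empirical transition matrix and $\widehat r^i$ the vector of its average rewards.
It computes
$$
V^i:=(I-\beta^i\widehat P_0)^{-1}\widehat r^i,\qquad
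\widehat\rho^i:=\min\{1,\ \max_x|V^i(x)-W^i(x)|\}.
$$

\paragraph{Step 3. Form the public score.}
For $l=1,\dots,m$, agent $i$ draws $\Delta^i_l$ once and plays
$(1-\delta)\alpha^i(X_n)+\delta\widehat\rho^i\Delta^i_l$ for a whole block. If
$\widehat P_l$ is the empirical transition matrix of that block, the \emph{score} is
$$
G:=\delta^{-1}\max_{l,x,y}\big|\widehat P_l(x,y)-\widehat P_0(x,y)\big|.
$$
The output of the trial is $(\alpha,V,G)$. All actions above are feasible by convexity.

\paragraph{Epochs.}
The agents keep an incumbent $W_k$, a policy $b_k$ and an \emph{anchor} $Y\in\cB$, all
initially zero. Dividing each side of $\cB$ into $2^j$ equal disjoint intervals
partitions $\cB$ into the nested dyadic \emph{cells of generation $j$}. All trials of
epoch $k\ge1$ use $\delta_k:=2^{-k}$.

The epoch begins with a \emph{test}, which is a trial of $W_k$ started from $b_k$ with
$m=1$. Call its output $(\alpha_k,V_k,G_k)$. Let $m_k$ be the least positive integer
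such that
$$
g_k:=m_k^6\,\delta_k\ge\min\{G_k,1\}.
$$
The other trials of the epoch start from $\alpha_k$ and use $m=m_k$.
\begin{itemize}
\item \emph{Local search, if $G_k\le k^{-3}$.} Put $s_k:=g_k\log(1+m_k)$. Draw $m_k$
independent uniform candidates from
$\{W\in\cB:\max_{i,x}|W^i(x)-W_k^i(x)|\le s_k\}$. Try them all and select the first
one with the lowest score.
\item \emph{Global search, if $G_k>k^{-3}$.} For $j=m_k-1,\dots,1,0$, draw $m_k$
independent uniform candidates from the cell of generation $j$ that contains $Y$. Try
them in this order, stop at the first one with score at most $k^{-4}$, and select it.
If there is none, select the last one. The selected candidate becomes the new anchor.
\end{itemize}
The selected candidate is $W_{k+1}$, and the policy produced by its trial is
$b_{k+1}$. The \emph{tables} $(\widehat\alpha^n,\widehat V^n)$ in period $n$ are the
output $(\alpha_k,V_k)$ of the last completed test, and zero before the first one ends.

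\medskip
\noindent\emph{Information structure.}
Sweeps and scores are functions of the state sequence, so all agents compute the same
schedule and select the same trial. The search regions are products, so each agent
draws its own component privately. There are no messages and no shared random bits.
An agent does not need to know $N$, the kernel, any reward function, or anything about
the other agents. The observations are those of \cite{HS}. The one additional prior
input is the bound $hC_r$ on the agent's own rewards, which defines $\cB^i$.

\begin{Thm*}[Main result, informal]
Under the assumptions of \cite{HS} on the game, but without $\kappa_h<1$, the tables
and the actions converge almost surely to a stationary MPE. For suitable $\omega$, the
mean-squared error is $O(n^{-1/2})$ if $\kappa_h<1$, and also for almost every shift
of the rewards, whatever the value of $\kappa_h$.
\end{Thm*}

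\paragraph{Organization of the paper.}
The precise statements are in Section~\ref{sec:results}, and
Section~\ref{sec:example} shows what can happen without contraction. After the lemmas
of Section~\ref{sec:prelim}, we study the equilibria in Section~\ref{sec:mpe}, prove
convergence in Section~\ref{sec:conv} and derive the rate in Section~\ref{sec:rate}.
Section~\ref{sec:nonmono} treats games that are not monotone.

\paragraph{Notation.}
We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_p$ for the $L^p$ norm of a random
variable. For value tables $\|W\|:=\max_{i,x}|W^i(x)|$, and for policies
$\|\alpha\|:=\max_x|\alpha(x)|$. The letters $K$ and $c$ denote positive deterministic
constants that may change between occurrences. They may depend on the game, on $\omega$
and on the moment order $p\ge2$, but not on $k$, $n$ or the inputs of a trial.

\section{Assumptions and results}\label{sec:results}

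\subsection{Assumptions on the game}

Put $F:=(\nabla_{a^i}r^i)_{i=1}^N$, $\beta_\star:=\max_i\beta^i$ and
$M_\star:=\max_iM^i$.

\begin{Asm}[Rewards]\label{asm:r}
Each $r^i(x,\cdot)$ is $C^1$ with $|r^i|\le C_r$ and $|\nabla_ar^i|\le L_r$, each
$F(x,\cdot)$ is Lipschitz, and $|\fR^i_n|\le hC_r$.
\end{Asm}

\begin{Asm}[Transitions]\label{asm:p}
Each $P(y\mid x,\cdot)$ is $C^2$, and for all $i,j,x,a$ and unit vectors $v^i,v^j$,
$$
\sum_y|D_iP(y\mid x,a)[v^i]|\le hc_1,\qquad
\sum_y|D^2_{ji}P(y\mid x,a)[v^j,v^i]|\le h^2c_2 .
$$
Under every stationary policy the state process is irreducible.
\end{Asm}

\begin{Asm}[Monotonicity]\label{asm:m}
For all $x,a,a'$ we have $\ip{F(x,a)-F(x,a')}{a-a'}\le-\mu|a-a'|^2$, and
$\mu_h:=h(\mu-h\beta_\star NM_\star c_2)>0$.
\end{Asm}

Irreducibility is weaker than the condition $P\ge\zeta>0$ of
\cite[Assumption 2.6]{HS}, and than its multi-step form in \cite[Remark 2.7]{HS}.

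\begin{Rmk}\label{rmk:kappa}
The condition of \cite{HS} that we drop is
$$
\kappa_h:=\beta_\star+\frac{(hL_r+M_\star L_\star)L_\star}{\mu_h}<1,\qquad
L_\star:=h\beta_\star\sqrt N c_1 .
$$
Write $\beta_\star=1/(1+\lambda h)$, where $\lambda$ is the discount rate. Then
$\beta_\star M_\star=C_r/\lambda$, and $\mu_h>0$ means $hNC_rc_2<\lambda\mu$. For any
$\lambda>0$ this holds for small $h$, and it is no restriction if $c_2=0$. In
contrast, $\kappa_h<1$ implies $M_\star L_\star^2<h\mu(1-\beta_\star)$, that is,
$\lambda^2>NC_rc_1^2/\mu$, however small $h$ is.
\end{Rmk}

\subsection{Main results}

For $W\in\cB$, let $S(W)(x)\in\cU$ be the equilibrium of the one-step game, defined by
\begin{equation}\label{eq:S}
\ip{a-S(W)(x)}{\Phi[W](x,S(W)(x))}\le0\qquad\text{for all }a\in\cU .
\end{equation}
It is unique by Lemma~\ref{lem:onestep}. The \emph{influence} and the \emph{residual}
of agent $i$ are
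$$
\sigma^i(W):=\max_{x,y}\big|\nabla_{a^i}P(y\mid x,S(W)(x))\big|,\qquad
\rho^i(W):=\min\{1,\|J^i(S(W))-W^i\|\}.
$$
Up to a random factor, the score of a trial estimates
\begin{equation}\label{eq:Gamma}
\Gamma(W):=\max_i\sigma^i(W)\rho^i(W).
\end{equation}
Let $Z:=\{W\in\cB:\Gamma(W)=0\}$. We call the game \emph{regular} if, for some
$C<\infty$,
\begin{equation}\label{eq:regular}
\dist(W,Z)\le C\,\Gamma(W)\qquad\text{for all }W\in\cB .
\end{equation}

\begin{Thm}[Existence and regularity]\label{thm:mpe}
Let Assumptions~\ref{asm:r}--\ref{asm:m} hold.
\begin{enumerate}[(i)]
\item The set $Z$ is nonempty, and $(S(W),J(S(W)))$ is a stationary MPE for every
$W\in Z$.
\item If $\kappa_h<1$, the game is regular.
\item Consider the shifts $r^i(x,a)+q^i(x)$ that preserve the bound $C_r$. For
Lebesgue-almost every such $q\in\R^{N\times\cX}$, the shifted game is regular.
\end{enumerate}
\end{Thm}

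Since $\mu_h>0$ is a strict inequality, $C_r$ can be enlarged slightly so that (iii)
applies to a full neighborhood of $q=0$.

\begin{Thm}[Almost-sure convergence]\label{thm:conv}
Let Assumptions~\ref{asm:r}--\ref{asm:m} hold and let $\omega>0$. There is a random
stationary MPE $(\alpha^\star,V^\star)$ such that
$$
\Err_n:=\|\widehat\alpha^n-\alpha^\star\|+\|\widehat V^n-V^\star\|
+|A_n-\alpha^\star(X_n)|\longrightarrow0\qquad\text{almost surely.}
$$
\end{Thm}

\begin{Thm}[Convergence rate]\label{thm:rate}
Suppose in addition that the game is regular and $\omega\ge1/\mu_h$. For every $p\ge2$
there is $K<\infty$ such that
\begin{equation}\label{eq:rate}
\E\Big[\sup_{t\ge n}\Err_t^{\,p}\Big]\le Kn^{-p/4},\qquad n\ge1 .
\end{equation}
\end{Thm}

If $\kappa_h<1$, the MPE is unique \cite[Theorem 2.8]{HS}, and with $p=2$ we recover
the guarantees of \cite[Theorems 2.10 and 2.11]{HS}, now with the supremum over all
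later periods inside the expectation. The algorithm does not use the constant in
\eqref{eq:regular}. We claim no rate for games that are not regular, and no polynomial
dependence of $K$ on $N$ or $|\cX|$.

\subsection{Games without monotonicity}

Monotonicity serves to handle agents who may have no influence on the state. If there
are no such agents, both parts of Assumption~\ref{asm:m} can be dropped.

\begin{Asm}[Concavity and influence]\label{asm:inf}
For every stationary policy $\alpha$ and every $i$, the functions
$Q^i[J(\alpha)](x,\cdot,\alpha^{-i}(x))$ are concave, and
$\nabla_{a^i}P(y\mid x,\alpha(x))\ne0$ for at least one pair $(x,y)$.
\end{Asm}

\begin{Thm}\label{thm:nonmono}
Under Assumptions~\ref{asm:r}, \ref{asm:p} and~\ref{asm:inf}, the variant of the
algorithm described in Section~\ref{sec:nonmono} satisfies the conclusion of
Theorem~\ref{thm:conv}. Moreover, consider the perturbed rewards
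$r^i(x,a)+\ip{v^i(x)}{a^i}+q^i(x)$. For almost every $(v,q)$ for which
Assumption~\ref{asm:inf} holds, the variant also satisfies \eqref{eq:rate}.
\end{Thm}

\begin{Ex}[Finite stochastic games]
Take any discounted general-sum game with finitely many states and actions that is
irreducible under all stationary strategies. Let $\cU^i$ be the simplex of mixed
actions, centered in its affine hull. Rewards and transitions are affine in each
agent's mixed action, so concavity is automatic. The influence condition says that,
against any stationary profile of the others, each agent has two actions with different
transition laws at some state. Under this condition the mixed actions converge almost
surely to a stationary equilibrium, for arbitrary rewards and discount factors.
\end{Ex}

Monotonicity and influence cannot both be dropped. The next result differs from the
impossibility theorems for uncoupled differential dynamics \cite{HM} and for reaching
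pure equilibria of finite games \cite{Bab}: it allows arbitrary rules and asks only
for convergence in the limit.

\begin{Prop}\label{prop:imp}
Let $N=2$, $|\cX|=1$, $h=1$ and $\cU^i=[-1,1]$. Fix any two rules that use only the
agent's own past actions, own past rewards and private randomness. There is a game
satisfying Assumptions~\ref{asm:r} and~\ref{asm:p}, with $r^i$ concave in $a^i$, in
which $A_n$ fails with positive probability to converge to an equilibrium.
\end{Prop}

\section{Illustrative example}\label{sec:example}

Let $h=1$, $\cX=\{0,1\}$, $\cU^i=[-1,1]$ and $\beta^i=\beta$. For arbitrary smooth
functions $f^i$, set
$$
P(1\mid x,a)=\frac12+\frac1{4N}\sum_ja^j,\qquad
r^i(x,a)=-\frac12(a^i)^2+\frac{4N}{\beta}\,x\,f^i(a^{-i}).
$$
Assumptions~\ref{asm:r}--\ref{asm:m} hold with $\mu=1$ and $c_2=0$. Put
$w^i:=\frac\beta{4N}(W^i(1)-W^i(0))$. Then $\Phi[W](x,a)=w-a$, so
$S(W)=\Proj_\cU w$ in both states. The transitions do not depend on $x$, so a constant
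policy $a$ has $J^i(a)(1)-J^i(a)(0)=\frac{4N}\beta f^i(a^{-i})$. By \eqref{eq:nash},
the stationary equilibrium policies are exactly the constant policies with
$$
a^i=\Proj_{[-1,1]}f^i(a^{-i}),\qquad i\in[N].
$$
Thus, without contraction, strong monotonicity leaves room for arbitrary smooth
best-response maps.

\paragraph{Many equilibria.}
Let $L\subset[-1,1]$ be a closed set containing $1$, and let $\varphi\ge0$ be smooth
with zero set $L$. For $N=2$, $f^1(a^2)=a^2$ and $f^2(a^1)=a^1+\varphi(a^1)$, the
equilibria are the points $(t,t)$ with $t\in L$. They may form an interval or a Cantor
set. By Theorem~\ref{thm:conv}, play converges to one of them.

\paragraph{An unstable equilibrium.}
Let $N=3$ and $f^i=-3a^{i+1}$ with indices modulo $3$, a cyclic game in the spirit of
Jordan \cite{Jor}. The first coordinate of an equilibrium is a fixed point of a
nonincreasing map, so $a=0$ is the only equilibrium. Value iteration acts on $w$ by
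$w\mapsto f(\Proj_\cU w)$, and its derivative at $0$ has the eigenvalues $-3$ and
$3e^{\pm\mathrm i\pi/3}$. Two of them have real part $3/2$, so the equilibrium is
unstable for every damping factor. Since $1$ is not an eigenvalue,
$W\mapsto J(S(W))-W$ has an invertible derivative at its only zero. As
$\sigma^i\equiv1/12$, the game is regular and Theorem~\ref{thm:rate} applies.

\section{Preliminaries}\label{sec:prelim}

\begin{Lem}[Sweeps]\label{lem:sweep}
Under Assumption~\ref{asm:p}, the length of every sweep has $L^p$ norm at most $K$,
however the actions are chosen.
\end{Lem}

\begin{proof}
If $\varnothing\ne\cY\subsetneq\cX$, some $x\notin\cY$ has $\min_aP(\cY\mid x,a)>0$.
Otherwise the minimizers would define a stationary policy under which
$\cX\setminus\cY$ is closed. Start from $\cY=\{y\}$ and add such states one at a time.
This shows that, after any history, $y$ is visited within $|\cX|$ periods with
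probability at least $c$. The sweep lengths therefore have uniformly geometric tails.
\end{proof}

\begin{Lem}[One-step games]\label{lem:onestep}
Under Assumptions~\ref{asm:r}--\ref{asm:m}, the map $-\Phi[W](x,\cdot)$ is
$\mu_h$-strongly monotone for $W\in\cB$, and \eqref{eq:S} has a unique solution. For
$W,W'\in\cB$,
\begin{equation}\label{eq:key}
\|S(W)-S(W')\|\le K\max_i\sigma^i(W')\,\|W^i-W'^i\|.
\end{equation}
The maps $\Phi$, $S$, $J$, $\sigma^i$, $\rho^i$ and $\Gamma$ are bounded and Lipschitz
in the actions, policies and tables $W\in\cB$ on which they depend.
\end{Lem}

\begin{proof}
As in \cite[Lemma 4.1]{HS}, the continuation term contributes at most
$$
\beta_\star M_\star h^2c_2\Big(\sum_i|a^i-a'^i|\Big)^2
\le\beta_\star M_\star h^2c_2N|a-a'|^2
$$
to $\ip{\Phi[W](x,a)-\Phi[W](x,a')}{a-a'}$. This gives strong monotonicity, and hence
unique solvability of \eqref{eq:S}. Let $a=S(W)(x)$ and $a'=S(W')(x)$. Adding their
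variational inequalities gives
$$
0\le\ip{a-a'}{\Phi[W](x,a)-\Phi[W'](x,a')}
\le-\mu_h|a-a'|^2+|a-a'|\,|\Phi[W](x,a')-\Phi[W'](x,a')|.
$$
Component $i$ of the last difference is
$\beta^i\sum_y(W^i-W'^i)(y)\nabla_{a^i}P(y\mid x,a')$, which proves \eqref{eq:key}. The
map $\Pi\mapsto(I-\beta^i\Pi)^{-1}$ is bounded and Lipschitz on stochastic matrices,
so $J$ is Lipschitz. The other claims follow by composition.
\end{proof}

The next lemma, proved in Appendix~\ref{app:trial}, contains all that we use about a
trial. Put $\theta:=e^{-\omega\mu_h}<1$.

\begin{Lem}[Trial estimates]\label{lem:trial}
Let Assumptions~\ref{asm:r}--\ref{asm:m} hold. For a trial with input $(W,b,\delta,m)$
and output $(\alpha,V,G)$, put $u:=\|b-S(W)\|$. There are random variables $E\ge0$ and
$\Theta\in[0,K_0]$ such that
\begin{align}
|A_n-S(W)(X_n)|&\le u+E\quad\text{in every period of the trial},\label{eq:t1}\\
\|\alpha-S(W)\|&\le\theta^mu+E,\label{eq:t2}\\
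\|V-J(S(W))\|+|G-\Theta\,\Gamma(W)|&\le K(\theta^mu+E).\label{eq:t3}
\end{align}
Here $K_0\ge1$ depends only on the game. Conditionally on the history before the trial,
\begin{equation}\label{eq:t4}
\|E\|_p\le Km^3\delta,\qquad \P(\Theta\le t)\le(K_0t)^m\quad\text{for }t>0 .
\end{equation}
\end{Lem}

Finally, let $\nu$ be the dimension of $\cB$. Suppose that $W$ is uniform on a convex
set $D\subset\cB$ of positive volume and that $z\in\overline D$. Since
$z+t(\overline D-z)\subset\overline D$,
\begin{equation}\label{eq:hit}
\P\big(\|W-z\|\le t\operatorname{diam}D\big)\ge t^\nu,\qquad 0<t\le1 .
\end{equation}

\section{Existence and regularity of the MPE}\label{sec:mpe}

We use the following form of Sard's theorem, which follows from Rademacher's theorem
and the area formula \cite[Chapter 3]{EG}. A locally Lipschitz map between Euclidean
spaces of equal dimension sends null sets to null sets, and the set of points at which
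it has no invertible derivative has a null image. Sard's theorem is the usual route to
generic regularity of equilibria; see \cite{DE} for Markov games with finitely many
actions.

\begin{proof}[Proof of Theorem~\ref{thm:mpe}]
\leavevmode
\paragraph{Step 1: Zeros give equilibria.}
By Brouwer's theorem, $J\circ S:\cB\to\cB$ has a fixed point, and this point lies in
$Z$. Let $W\in Z$ and $\alpha=S(W)$. For each $i$, either $\sigma^i(W)=0$ or
$J^i(\alpha)=W^i$. Hence \eqref{eq:key} gives $S(J(\alpha))=\alpha$, which is the Nash
system. Strong monotonicity implies concavity in each agent's own action, so (i)
follows.

\paragraph{Step 2: A local criterion.}
Put $(\cT W)^i(x):=Q^i[W](x,S(W)(x))$ and $R(W):=\cT W-W$. If $\Pi$ is the transition
matrix of $S(W)$, then
$$
R^i(W)=(I-\beta^i\Pi)\big(J^i(S(W))-W^i\big).
$$
Thus $\|R^i(W)\|$ and $\rho^i(W)$ are comparable up to constant factors.

By compactness, it suffices to prove \eqref{eq:regular} in a neighborhood of each
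$z\in Z$. Let $I:=\{i:\sigma^i(z)>0\}$, and write $W^I$ for the components in $I$. For
$W\in\cB$ put $W':=(z^I,W^{-I})$. By \eqref{eq:key}, $S(W')=S(z)$. Therefore $W'\in Z$
and $R^I(W')=0$. If $I$ is empty, then $Z=\cB$ and there is nothing to prove. Otherwise
$\dist(W,Z)\le\|W^I-z^I\|$, and $\Gamma(W)\ge c\|R^I(W)\|$ near $z$. It remains to show
that
\begin{equation}\label{eq:local}
\|R^I(W)\|\ge c\,\|W^I-z^I\|\qquad\text{for $W$ near $z$.}
\end{equation}

\paragraph{Step 3: Contractive games.}
By \cite[Section 5]{HS}, $\|\cT W-\cT W'\|\le\kappa_h\|W-W'\|$ on $\cB$. Hence
$$
\|R^I(W)\|=\|R^I(W)-R^I(W')\|\ge(1-\kappa_h)\|W^I-z^I\|,
$$
which proves (ii).

\paragraph{Step 4: Generic games.}
A shift by $q$ leaves $S$ and $\sigma^i$ unchanged and replaces $R$ by $R+hq$. For
nonempty $I\subset[N]$, define on $\prod_{i\in I}\cB^i$ the Lipschitz maps
$$
f_I(w):=R^I(w,0),\qquad \chi_I(w):=\max_{i\notin I}\sigma^i(w,0),
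$$
with $\chi_{[N]}:=0$. Let $\cN_I$ consist of the boundary of this box, the points where
$\chi_I$ is not differentiable, and the points where $f_I$ has no invertible
derivative. Then $f_I(\cN_I)$ is null. So, for almost every $q$, we have
$-hq^I\notin f_I(\cN_I)$ for all $I$.

Fix such a $q$, and take $z$ and $I$ as in Step~2 for the shifted game. Since
$S(z^I,0)=S(z)$, we have $f_I(z^I)=-hq^I$ and $\chi_I(z^I)=0$. In particular,
$z^I\notin\cN_I$. The nonnegative function $\chi_I$ is differentiable at its interior
zero $z^I$, so $\chi_I(w)=o(\|w-z^I\|)$. By \eqref{eq:key},
$\|S(W)-S(W^I,0)\|\le K\chi_I(W^I)$. Since $R^I(W)$ is a Lipschitz function of $W^I$
and $S(W)$, it follows that
$$
R^I(W)+hq^I=Df_I(z^I)(W^I-z^I)+o(\|W^I-z^I\|).
$$
The derivative is invertible, so \eqref{eq:local} holds for the shifted game.
\end{proof}

\section{Convergence proof}\label{sec:conv}

In this section and the next we write
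$$
\gamma_k:=\Gamma(W_k),\qquad u_k:=\|b_k-S(W_k)\|.
$$
Let $E_k,\Theta_k$ be the variables of Lemma~\ref{lem:trial} for the test of epoch $k$,
and let $\cH_k$ be the history at the end of that test. Let $E_k^*$ be $\delta_k$ plus
the sum of the variables $E$ over the search trials of the epoch. Let $\fd_k$ be the
largest distance from $W_k$ to a candidate tried in the epoch.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By Lemma~\ref{lem:sweep}, every epoch ends almost surely.

\paragraph{Step 1: Estimates for one epoch.}
The definition of $m_k$ gives
\begin{equation}\label{eq:g}
\min\{G_k,1\}\le g_k\le\delta_k+64\min\{G_k,1\},\qquad m_k\le K2^{k/6}.
\end{equation}
A search has at most $m_k^2$ trials, so \eqref{eq:t4} yields
\begin{equation}\label{eq:E}
\|E_k\|_p\le K\delta_k,\qquad
\E[(E_k^*)^p\mid\cH_k]^{1/p}\le Km_k^5\delta_k=Kg_k/m_k .
\end{equation}
In a local search, $\fd_k\le s_k\le m_k^7\delta_k$, and \eqref{eq:g} also gives
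\begin{equation}\label{eq:summable}
\fd_k\le s_k\le Kk^{-2}.
\end{equation}
In a global search, $g_k\ge k^{-3}$. Hence $m_k\ge(2^kk^{-3})^{1/6}$ and
$m_k^{12}\delta_k\ge c$. In both cases,
\begin{equation}\label{eq:d}
\fd_k\le Km_k^{12}\delta_k=Kg_k^2/\delta_k .
\end{equation}

By \eqref{eq:t2} for the test, a search trial of $W$ starts at distance
$u\le\theta u_k+E_k+K\fd_k$ from $S(W)$. Since $m^{12}\theta^m$ is bounded,
\eqref{eq:d} gives $\theta^{m_k}\fd_k\le K\delta_k$. Thus \eqref{eq:t2} and
\eqref{eq:t3} imply
\begin{align}
u_{k+1}&\le\theta u_k+E_k+KE_k^*,\label{eq:u}\\
|G-\Theta\,\Gamma(W)|&\le K(u_k+E_k+E_k^*)\quad\text{for every search trial.}
\label{eq:score}
\end{align}
For the test itself,
\begin{equation}\label{eq:test}
|G_k-\Theta_k\gamma_k|\le K(u_k+E_k).
\end{equation}
Using \eqref{eq:t1} as well, we have in every period $n$ of the epoch
\begin{equation}\label{eq:all}
\|\alpha_k-S(W_k)\|+\|V_k-J(S(W_k))\|+|A_n-S(W_k)(X_n)|\le K(u_k+E_k+E_k^*+\fd_k).
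\end{equation}
By \eqref{eq:g} and \eqref{eq:E}, $\E[E_k+E_k^*]\le K2^{-k/6}$. Hence $E_k$ and $E_k^*$
tend to zero almost surely, and so does $u_k$ by \eqref{eq:u}.

\paragraph{Step 2: Global searches succeed.}
Call a cell \emph{good} if its closure meets $Z$. Call a global search in epoch $k$
\emph{successful} if
\begin{enumerate}[(a)]
\item $\gamma_{k+1}\le3K_0k^{-4}$, and
\item whenever $j<m_k$ and the old anchor's cell of generation $j$ is good, all
candidates that are tried lie in this cell.
\end{enumerate}
We claim that, for every $p$,
\begin{equation}\label{eq:success}
\P(\text{the search is not successful}\mid\cH_k)\le Kk^{-4p}
\qquad\text{on }\{G_k>k^{-3}\}.
\end{equation}
On this event $\theta^{m_k}\le Km_k^{-12}\le K\delta_k$. By \eqref{eq:t3}, every search
trial then satisfies $|G-\Theta\Gamma(W)|\le KE_k^*$. Consider three exceptional events.

The first is that some trial has $|G-\Theta\Gamma(W)|>k^{-4}/2$. By \eqref{eq:g},
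\eqref{eq:E} and Markov's inequality, its conditional probability is at most
$Kk^42^{-k/6}$. The second is that some trial has $\Theta\le1/(2K_0)$. By
\eqref{eq:t4}, its conditional probability is at most $m_k^22^{-m_k}$. The third is
that, for one of the good cells from which candidates are drawn, none of its $m_k$
candidates satisfies $K_0\Gamma(W)\le k^{-4}/2$. Since $\Gamma$ is Lipschitz,
\eqref{eq:hit} bounds its conditional probability by $m_k\exp(-cm_kk^{-4\nu})$. As
$(2^kk^{-3})^{1/6}\le m_k\le K2^{k/6}$, each of the three bounds is at most $Kk^{-4p}$.

Outside these events, the list drawn from each good cell contains a candidate that is
accepted if it is reached. The cells are nested and are searched from small to large,
which gives (b). The cell of generation $0$ is good, so the selected candidate has
$G\le k^{-4}$. It therefore satisfies $\Gamma/(2K_0)\le\frac32k^{-4}$, which is (a).
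This proves \eqref{eq:success}. By the Borel--Cantelli lemma, almost surely only
finitely many global searches are unsuccessful.

In the next two steps we show that, almost surely,
\begin{equation}\label{eq:goal}
W_k\to W^\star\ \text{ for some }W^\star\in Z,\qquad \fd_k\to0 .
\end{equation}

\paragraph{Step 3: Finitely many global searches.}
On this event \eqref{eq:summable} holds for all large $k$, so $W_k$ has a limit
$W^\star$ and $\fd_k\to0$. Also $G_k\to0$, and \eqref{eq:test} gives
$\Theta_k\gamma_k\to0$. If $\Gamma(W^\star)>0$, then $\Theta_k\to0$. By Fatou's lemma,
$$
\P(\Theta_k\to0)\le\liminf_k\P(\Theta_k\le t)\le K_0t\qquad\text{for every }t>0.
$$
Hence $W^\star\in Z$ almost surely on this event.

\paragraph{Step 4: Infinitely many global searches.}
By (a), $\Gamma$ tends to zero along the sequence of anchors. Fix $j$. There are
finitely many cells of generation $j$, and $\Gamma$ is bounded away from zero on those
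that are not good. So the anchor's cell of generation $j$ is eventually good. Also
$m_k>j$ in all late global searches. By (b), from some time on the anchor stays in one
cell of generation $j$, and so do all candidates tried in global searches.

Since $j$ is arbitrary, the anchors and these candidates converge to a common limit
$W^\star$, and $\Gamma(W^\star)=0$. If the latest global search took place in epoch
$k'$, then by \eqref{eq:summable} all candidates of the following local searches are
within $K\sum_{k>k'}k^{-2}$ of the anchor. This proves \eqref{eq:goal}.

\paragraph{Step 5: Conclusion.}
Put $\alpha^\star:=S(W^\star)$ and $V^\star:=J(\alpha^\star)$. This is a stationary MPE
by Theorem~\ref{thm:mpe}(i). Now \eqref{eq:all}, \eqref{eq:goal} and the continuity of
$S$ and $J$ give $\Err_n\to0$.
\end{proof}

\section{Proof of the rate}\label{sec:rate}

If $\psi$ is a fixed function on the positive integers with $\psi(m)\to0$, then for
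every $\varepsilon>0$,
\begin{equation}\label{eq:absorb}
g_k\,\psi(m_k)\le\varepsilon g_k+K_\varepsilon\delta_k .
\end{equation}
Indeed, $\psi(m)>\varepsilon$ for only finitely many $m$, and $g_k=m_k^6\delta_k$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix $p\ge2$. The hypothesis on $\omega$ gives $\theta\le e^{-1}<0.37$.

\paragraph{Step 1: Policy error.}
By \eqref{eq:g}, \eqref{eq:E} and \eqref{eq:test},
\begin{equation}\label{eq:gp}
\|g_k\|_p\le K(\|\gamma_k\|_p+\|u_k\|_p+\delta_k).
\end{equation}
We insert \eqref{eq:E} into \eqref{eq:u}, and use \eqref{eq:absorb} with $\psi(m)=1/m$
and then \eqref{eq:gp}. For every $\varepsilon>0$ this yields
\begin{equation}\label{eq:rec-u}
\|u_{k+1}\|_p\le(\theta+\varepsilon)\|u_k\|_p+\varepsilon\|\gamma_k\|_p
+K_\varepsilon\delta_k .
\end{equation}

\paragraph{Step 2: Search error.}
We claim that, for some $K_1\ge1$,
\begin{equation}\label{eq:rec-g}
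\|\gamma_{k+1}\|_p\le\tfrac14\|\gamma_k\|_p+K_1(\|u_k\|_p+\delta_k).
\end{equation}
We distinguish three $\cH_k$-measurable cases.

\emph{The search is global.} By (a) and \eqref{eq:success}, the conditional $L^p$ norm
of $\gamma_{k+1}$ is at most $Kk^{-4}\le Kg_k/k$. This is at most
$\varepsilon g_k+K_\varepsilon\delta_k$, because $g_k$ is bounded and $K/k>\varepsilon$
for only finitely many $k$.

\emph{The search is local and $s_k\ge\dist(W_k,Z)$.} Write $m=m_k$. The search region
contains a point of $Z$, so every candidate has $\Gamma\le Ks_k$. We apply
\eqref{eq:hit} with $t=m^{-1/(2\nu)}$, together with \eqref{eq:t4}. Outside an event of
conditional probability at most $e^{-\sqrt m}+m2^{-m}$, some candidate $W$ has
$\Gamma(W)\le Ks_km^{-1/(2\nu)}$ and all trials have $\Theta>1/(2K_0)$. The selected
score is at most the score of $W$, so \eqref{eq:score} then gives
$$
\frac{\gamma_{k+1}}{2K_0}\le K_0\Gamma(W)+K(u_k+E_k+E_k^*).
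$$
By \eqref{eq:E}, the conditional $L^p$ norm of $\gamma_{k+1}$ is therefore at most
$K(u_k+E_k)+Kg_k\psi(m_k)$, where
$$
\psi(m):=\frac1m+\log(1+m)\Big(m^{-1/(2\nu)}+\big(e^{-\sqrt m}+m2^{-m}\big)^{1/p}\Big)
\longrightarrow0 .
$$
By \eqref{eq:absorb}, this is at most $K(u_k+E_k)+\varepsilon g_k+K_\varepsilon\delta_k$.

\emph{The search is local and $s_k<\dist(W_k,Z)$.} Call this event $\Omega'$.
Regularity gives $s_k<C\gamma_k$, and hence $\gamma_{k+1}\le K\gamma_k$. Fix $t>0$. On
$\Omega'\cap\{\Theta_k>t\}$, \eqref{eq:test} and $G_k\le g_k$ imply
$$
t\gamma_k\le g_k+K(u_k+E_k).
$$
If $\log(1+m_k)\ge2C/t$, then $g_k=s_k/\log(1+m_k)\le t\gamma_k/2$. Otherwise $m_k$ is
bounded in terms of $t$, and $g_k\le K_t\delta_k$. Either way
$\gamma_k\le K_t(u_k+E_k+\delta_k)$. Since $\gamma_k$ is determined before the test,
\eqref{eq:t4} controls the event $\{\Theta_k\le t\}$, and we obtain
$$
\|\gamma_{k+1}\one_{\Omega'}\|_p\le K(K_0t)^{1/p}\|\gamma_k\|_p+K_t(\|u_k\|_p+\delta_k),
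$$
where the first constant $K$ does not depend on $t$.

Add the three contributions, use \eqref{eq:gp}, and take $\varepsilon$ and $t$ small.
This proves \eqref{eq:rec-g}.

\paragraph{Step 3: Total error.}
Put $y_k:=\|\gamma_k\|_p+50K_1\|u_k\|_p$ and take $\varepsilon=1/(5000K_1)$ in
\eqref{eq:rec-u}. Together with \eqref{eq:rec-g}, this gives
$y_{k+1}\le0.4\,y_k+K2^{-k}$. Hence $y_k\le K\delta_k$, and \eqref{eq:gp} gives
$\|g_k\|_p\le K\delta_k$. These bounds hold for every $p$. By \eqref{eq:E} and
\eqref{eq:d},
$$
\|E_k^*\|_p\le K\delta_k,\qquad \|\fd_k\|_p\le K\|g_k\|_{2p}^2/\delta_k\le K\delta_k .
$$
Let $T_k$ be the first period of epoch $k$, and put $\Lambda_k:=\sup_{n\ge T_k}\Err_n$.
For $k\ge2$, the tables in force from period $T_k$ on come from epochs $j\ge k-1$.
Moreover, $\|W_j-W^\star\|\le\sum_{l\ge j}\fd_l$. So \eqref{eq:all} gives
$$
\Lambda_k\le K\sum_{j\ge k-1}(u_j+E_j+E_j^*+\fd_j).
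$$
As $\Lambda_1$ is bounded, $\|\Lambda_k\|_p\le K2^{-k}$ for all $k\ge1$ and all $p$.

\paragraph{Step 4: From epochs to periods.}
By \eqref{eq:g}, the number of sweeps in epoch $k$ is at most
$$
3\cdot16^k+m_k^2(m_k+2)\lceil16^km_k^{-3}\rceil\le K16^k .
$$
Lemma~\ref{lem:sweep} and Minkowski's inequality give $\|T_{k+1}\|_{2p}\le K16^k$. Let
$16^j\le n<16^{j+1}$ with $j\ge1$. Either $n\ge T_j$, or $T_k\le n<T_{k+1}$ for some
$k<j$. Therefore
$$
\sup_{t\ge n}\Err_t\le\Lambda_j+\sum_{k<j}\Lambda_k\frac{T_{k+1}}n .
$$
By H\"older's inequality, the $L^p$ norm of the right-hand side is at most
$$
K2^{-j}+\frac Kn\sum_{k<j}8^k\le K2^{-j}\le Kn^{-1/4}.
$$
For $n<16$ the claim holds because $\Err_t$ is bounded.
\end{proof}

\section{Games without monotonicity}\label{sec:nonmono}

\paragraph{The variant.}
The candidates are now policies. We replace the search domain $\cB$ by
$\cU^\cX=\prod_i(\cU^i)^\cX$, with the distance $\max_{i,x}|W^i(x)-W'^i(x)|$. Each agent
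encloses $(\cU^i)^\cX$ in a cube, and the cells are the intersections of $\cU^\cX$ with
the dyadic cells of the product of these cubes. The anchor is almost surely an interior
point of $\cU^\cX$, so its cells are convex sets of positive volume.

In a trial of $W$, Step~1 is omitted and $\alpha:=W$. After Step~2, one block is played
as in Step~1, but without updates and with $V^i$ in place of $W^i$ in $\widehat D^i$.
If $\overline D^i(x)$ is the average of $\widehat D^i$ at state $x$, then Step~3 uses
$$
\widehat\rho^i:=\min\Big\{1,\ \max_x\big|\alpha^i(x)
-\Proj_{\cU^i}\big(\alpha^i(x)+\overline D^i(x)\big)\big|\Big\}.
$$
Everything else is unchanged. This variant uses neither $\omega$ nor $C_r$.

\begin{proof}[Proof of Theorem~\ref{thm:nonmono}]
\leavevmode
\paragraph{Step 1: Convergence.}
Let $S$ be the identity. Define $\rho^i(\alpha)$ by the formula for $\widehat\rho^i$,
with $\Phi^i[J(\alpha)](x,\alpha(x))$ in place of $\overline D^i(x)$. Define $\sigma^i$,
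$\Gamma$ and $Z$ as before; the function $\Gamma$ is Lipschitz. By
Assumption~\ref{asm:inf} and compactness, $\sigma^i\ge c$. Hence $Z$ is the set of fixed
points of the continuous map
$\alpha\mapsto\Proj_\cU(\alpha+\Phi[J(\alpha)](\cdot,\alpha))$. It is nonempty by
Brouwer's theorem. Its points solve \eqref{eq:nash}, so they are equilibrium policies by
concavity.

At the end of Appendix~\ref{app:trial} we check that the conclusions of
Lemma~\ref{lem:trial} hold with $u=0$. Sections~\ref{sec:conv} and~\ref{sec:rate} use
only these facts, Lemma~\ref{lem:sweep}, \eqref{eq:hit}, and the Lipschitz continuity of
$S$ and $J$. Their proofs therefore apply with $u_k=0$ and $\theta=0$. This gives
almost-sure convergence, and it gives \eqref{eq:rate} whenever \eqref{eq:regular} holds
on $\cU^\cX$.

\paragraph{Step 2: Generic regularity.}
For $w:\cX\to\R^d$, $V:\cX\to\R^N$ and a policy $\alpha$, define
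$\Xi(w,V,\alpha):=(v,q)$ by
$$
hv=w-\alpha-\Phi[V](\cdot,\alpha),\qquad
hq^i=V^i-Q^i[V](\cdot,\alpha)-h\ip{v^i}{\alpha^i},
$$
where $Q$ and $\Phi$ are those of the unperturbed game. The map
$\Psi(w,V):=\Xi(w,V,\Proj_\cU w)$ is locally Lipschitz between spaces of equal
dimension. If $\Psi(w,V)=(v,q)$, then $(\Proj_\cU w,V)$ solves the Nash system of the
game perturbed by $(v,q)$, and every solution arises in this way. For almost every
$(v,q)$, the map $\Psi$ has an invertible derivative at each point of the nonempty set
$\Psi^{-1}(v,q)$. By compactness, on each bounded set we then have
$$
\dist\big((w,V),\Psi^{-1}(v,q)\big)\le K|\Psi(w,V)-(v,q)|.
$$
Given $\alpha$, take $V:=J(\alpha)$ and $w:=\alpha+\Phi[V](\cdot,\alpha)$, both computed
in the perturbed game. These pairs form a bounded set. We have
$\Xi(w,V,\alpha)=(v,q)$ and $\|\Proj_\cU w-\alpha\|\le K\Gamma(\alpha)$, so
$|\Psi(w,V)-(v,q)|\le K\Gamma(\alpha)$. Hence some $(w',V')\in\Psi^{-1}(v,q)$ is within
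$K\Gamma(\alpha)$ of $(w,V)$. The policy $\Proj_\cU w'$ lies in $Z$ and is within
$K\Gamma(\alpha)$ of $\alpha$. This is \eqref{eq:regular}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:imp}]
Consider the games $r^1(a)=f(a^1)$ and $r^2(a)=a^2g(a^1)$, where $f,g$ are $C^2$ and
bounded by $1$, and $f$ is concave. The realized rewards take the values $\pm1$ and are
conditionally independent. Suppose that $A_n$ converges almost surely to an equilibrium
in each of these games. For a closed interval $I\subset[-1,1]$ put
$\varphi_I:=\dist(\cdot,I)^3/12$. This function is convex and $C^2$, and on $[-1,1]$ it
is bounded by $1$ together with its first two derivatives.

Start with $I_1=[-1,1]$, $f_0=g_0=0$ and $n_0=1$. At stage $s\ge1$ put
$$
\varepsilon_s:=\frac{2^{-s}}{20\,n_{s-1}},\qquad
f_s:=f_{s-1}-\varepsilon_s\varphi_{I_s}.
$$
The intervals will be nested, so the set of maximizers of $f_s$ is $I_s$. The
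observations of agent~1 depend neither on $g$ nor on agent~2. Hence the law of
$\lim_nA^1_n\in I_s$ is determined by $f_s$. Choose a nondegenerate closed interval
$I_{s+1}\subset I_s$ of mass at most $0.1$ under this law, and put
$$
g_s:=g_{s-1}+(-1)^s\varepsilon_s\varphi_{I_{s+1}} .
$$
Since $g_{s-1}=0$ on $I_s$, we have $(-1)^sg_s>0$ on $I_s\setminus I_{s+1}$. In the game
$(f_s,g_s)$, it follows that $A_n^2\to(-1)^s$ with probability at least $0.9$. Choose
$n_s>n_{s-1}$ such that $\P((-1)^sA^2_{n_s}>\frac12)\ge0.8$ in this game.

The pairs $(f_s,g_s)$ converge in $C^2$ to a game $(f,g)$ of the same class. Its mean
rewards differ from those of stage $s$ by at most
$\sum_{j>s}\varepsilon_j\le1/(20n_s)$. The two games can therefore be coupled so that
all rewards of the first $n_s$ periods agree with probability at least $0.95$. In the
game $(f,g)$ we thus have $\P((-1)^sA^2_{n_s}>\frac12)\ge0.75$ for every $s$. Hence
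$\P(|A^2_{n_{s+1}}-A^2_{n_s}|>1)\ge\frac12$ for every $s$, which contradicts almost-sure
convergence.
\end{proof}

\appendix

\section{Proof of the trial estimates}\label{app:trial}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
We condition on the history before the trial and put $\epsilon:=m^3\delta$. The symbol
$E$ denotes nonnegative random variables with $\|E\|_p\le K\epsilon$; their sum is the
variable in the lemma. The first visits to a fixed state $x$ in successive sweeps are
stopping times, so the conditional laws of the model apply at these times.

\paragraph{Step 1: Gradient estimate.}
Let $a$ be the current entry at $x$ and put $\tilde a:=(1-\delta)a$. Given the
perturbations, $\fR^i_{n+1}+\beta^iW^i(X_{n+1})$ has mean
$$
Q^i[W](x,A_n)=Q^i[W](x,\tilde a^i,A_n^{-i})
+\delta\ip{\Phi^i[W](x,\tilde a^i,A_n^{-i})}{\Delta^i}+O(\delta^2).
$$
The vector $\Delta^i$ is centered, independent of $A_n^{-i}$, and has covariance
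$\ell_i^2I/(d_i+2)$. Since $\Phi[W]$ is Lipschitz, we obtain as in
\cite[Lemma 4.2]{HS}
\begin{equation}\label{eq:grad}
\big|\E'[\widehat D]-\Phi[W](x,a)\big|\le K\delta,\qquad|\widehat D|\le K/\delta,
\end{equation}
where $\E'$ is the conditional expectation just before the perturbations are drawn.

\paragraph{Step 2: Gradient play.}
Note that $\eta\le\omega m^4\delta^4\le\omega\epsilon^4$. If $\eta\mu_h>1$, then
$\epsilon\ge c$, and \eqref{eq:t1} and \eqref{eq:t2} hold with $E=K\epsilon$ because
$\cU$ is bounded. So let $\eta\mu_h\le1$.

Fix $x$. Let $a_t$ be the entry at $x$ after $t$ sweeps and let $\widehat D_t$ be the
next estimate. Put $e_t:=a_t-S(W)(x)$ and $\phi_t:=(|e_t|^2+\epsilon^2)^{1/2}$. The
projection is nonexpansive, so
$$
\phi_{t+1}\le\frac{\phi_{t+1}^2+\phi_t^2}{2\phi_t}
\le\phi_t+\eta\frac{\ip{e_t}{\widehat D_t}}{\phi_t}+\frac{K\eta^2}{\delta^2\epsilon}.
$$
The last term is at most $K\eta\epsilon$, since $\eta/\delta^2\le\omega\epsilon^2$. By
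\eqref{eq:S} and strong monotonicity, $\ip{e_t}{\Phi[W](x,a_t)}\le-\mu_h|e_t|^2$. Also
$|e_t|^2/\phi_t\ge\phi_t-\epsilon$. With \eqref{eq:grad}, we arrive at
$$
\phi_{t+1}\le(1-\eta\mu_h)\phi_t+K\eta\epsilon+\eta\xi_t,\qquad
\xi_t:=\frac{\ip{e_t}{\widehat D_t-\E'[\widehat D_t]}}{\phi_t}.
$$
The $\xi_t$ are martingale differences bounded by $K/\delta$. We iterate, and sum by
parts against the monotone weights $(1-\eta\mu_h)^{t-1-s}\in[0,1]$. For all $t\le\tau$
this gives
$$
|e_t|\le(1-\eta\mu_h)^tu+K\epsilon+2\eta\max_{j\le\tau}\Big|\sum_{s<j}\xi_s\Big|.
$$
By the Burkholder--Davis--Gundy inequality, the last term has $L^p$ norm at most
$$
K\eta\sqrt\tau/\delta=K\omega m/(\delta\sqrt\tau)\le Km^{5/2}\delta\le K\epsilon .
$$
Since $(1-\eta\mu_h)^\tau\le\theta^m$, taking the maximum over $x$ proves
\eqref{eq:t2}. Every action of the trial is within $K\delta$ of the current entry, which
proves \eqref{eq:t1}.

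\paragraph{Step 3: Evaluation.}
In each later block the action at $x$ is fixed at the start of the block. Each
empirical transition probability or average reward thus differs from its mean by an
average of $\tau$ bounded martingale differences. This error has $L^p$ norm at most
$K\tau^{-1/2}\le Km^{3/2}\delta^2$. The sum of all these errors over the $m+1$ blocks
has $L^p$ norm at most $Km^{5/2}\delta^2$, so it is of the form $\delta E$. The
Lipschitz continuity of the resolvent gives $\|V-J((1-\delta)\alpha)\|\le E$. With
\eqref{eq:t2}, we obtain
\begin{equation}\label{eq:rho}
\|V-J(S(W))\|+\max_i|\widehat\rho^i-\rho^i(W)|\le K(\theta^mu+E).
\end{equation}

\paragraph{Step 4: The score.}
By Taylor's formula, the transition probabilities from $x$ to $y$ in block $l$ and in
the evaluation block differ by
$$
\delta\sum_i\widehat\rho^i\ip{\nabla_{a^i}P(y\mid x,\alpha(x))}{\Delta^i_l}+O(\delta^2).
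$$
Step~3, \eqref{eq:t2} and \eqref{eq:rho} now give $|G-G^\circ|\le K(\theta^mu+E)$, where
$$
G^\circ:=\max_{l,x,y}\Big|\sum_i\rho^i(W)
\ip{\nabla_{a^i}P(y\mid x,S(W)(x))}{\Delta^i_l}\Big|\le K\Gamma(W).
$$
Put $\Theta:=G^\circ/\Gamma(W)$ if $\Gamma(W)>0$, and $\Theta:=1$ otherwise. Then
$\Theta$ is bounded and \eqref{eq:t3} holds.

It remains to show that the agents' perturbations are unlikely to cancel. Let
$\Gamma(W)>0$ and choose $i,x,y$ that attain the maximum in \eqref{eq:Gamma}. For this
pair $(x,y)$, the $i$th term of the sum is $\Gamma(W)\ip{v}{\Delta^i_l}$ for a unit
vector $v$. The variable $\ip{v}{\Delta^i_l}$ has a bounded density and is independent
of the other terms. So the sum has absolute value at most $t\Gamma(W)$ with probability
at most $Kt$. The draws for $l=1,\dots,m$ are independent, which proves \eqref{eq:t4}
for a large enough $K_0$.
\end{proof}

\paragraph{The variant of Section~\ref{sec:nonmono}.}
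Here $\alpha=S(W)=W$, so \eqref{eq:t1} and \eqref{eq:t2} hold with $u=0$ and
$E=K\delta$. Steps~1, 3 and~4 do not use monotonicity. Step~3 gives
$\|V-J(\alpha)\|\le E$, and $|V^i|\le M^i$ by construction. By \eqref{eq:grad} with $V$
in place of $W$, the difference $\overline D(x)-\Phi[V](x,\alpha(x))$ has $L^p$ norm at
most $K\delta+K/(\delta\sqrt\tau)\le K\epsilon$. Since $\Phi[V]$ is Lipschitz in $V$ and
projections are nonexpansive, \eqref{eq:rho} holds with $u=0$. Step~4 is unchanged.

\end{document}
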